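\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\Ex}{\mathcal E}
\newcommand{\SR}{\mathrm{SR}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\drift}{drift}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\begin{frontmatter}

\title{The best mean-variance strategy under risk limits that are revealed over time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies a mean-variance investor with a stochastic cash flow whose position must lie in an exogenous random convex set, such as the set allowed by a value-at-risk limit. The investor learns this set only when it comes into force. The regret of a strategy is its loss relative to the unconstrained optimum. In a locally square-integrable It\^o market, with jumps allowed, let $\SR$ be the essential supremum of the maximal conditional Sharpe ratios. If $\SR$ is finite, then for every $\Gamma>1+\SR^2$ we give an explicit feedback rule whose regret is at most $\Gamma$ times that of an investor who knows how all future limits will be set. If prices are continuous, or more generally do not jump together with the opportunity process, no rule achieves a factor below $1+\SR^2$. When the mean-variance tradeoff is deterministic, clipping the unconstrained feedback attains this factor exactly. In other markets clipping can lose an arbitrarily large factor, even with $\SR^2\le2$. Finally, for finite $\SR$ and a known limit process, iterating the rule gives the exact constrained optimum at a geometric rate.
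\end{abstract}

\end{frontmatter}

\section{Introduction}

The dynamic version of the portfolio problem of \citet{Mar} is well understood when positions are unrestricted. \citet{ZL} solve it by linear-quadratic (LQ) control, and \citet{CK} show that in a general semimartingale market the optimal position is an affine function of wealth. Cone constraints, such as a ban on short sales, preserve much of this structure \citep[see][]{LZL,HZ,CS13}.

Risk limits are usually not cones. \citet{Yiu} and \citet{CHI} impose a value-at-risk (VaR) limit at every instant, which typically confines the position to a bounded set. For general convex constraints the mean-variance optimum is described through duality \citep{LH,CS12} or approximated through forward-backward equations \citep{ZhL}. These methods need a model of all future limits, whereas in practice a risk manager revises both the limit and the estimates behind it. Duality also gives a posteriori bounds for a proposed strategy in a given model \citep{HKW}.

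\citet{YL} propose a much simpler answer. In the cash flow model of \citet{Bro} with a constant VaR limit, they compute the feasible interval and state that it is optimal to \emph{clip} the unconstrained feedback, that is, to replace it by the nearest feasible position. This statement is not correct (Proposition~\ref{prop:notopt}), and a gap between clipping and the optimum is also found numerically, for a related model, in \citet{Int}. But their formula has a valuable feature: it uses only the limit currently in force.

This paper asks how well any strategy with that feature can do. We compare its regret, meaning its loss relative to the unconstrained optimum, with the least regret attainable when the limit process is known. Throughout, the limits are convex and do not depend on the investor's own wealth. Let $\SR$ be the essential supremum, over dates and states, of the maximal Sharpe ratio over the remaining horizon. We prove the following.
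\begin{enumerate}
\item If $\SR<\infty$, an explicit rule with one auxiliary state variable achieves any prescribed factor above $1+\SR^2$. The factor does not depend on the limits or on the cash flow (Theorem~\ref{thm:upper}).
\item If prices do not jump together with the opportunity process, no rule achieves a factor below $1+\SR^2$. In particular, no finite factor is then possible when $\SR=\infty$ (Theorem~\ref{thm:lower}).
\item If the mean-variance tradeoff is deterministic, clipping attains exactly $1+\SR^2$ (Theorem~\ref{thm:clip}). In the model of Ye and Li with bounded feasible intervals, it remains the best rule even if only the level of the VaR limit is revised (Theorem~\ref{thm:var}). With a random tradeoff, its factor is not bounded in terms of $\SR$ (Proposition~\ref{prop:fail}).
\item If $\SR<\infty$ and the limit process is known, iterating the rule converges geometrically to the exact optimum (Theorem~\ref{thm:iter}).
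\end{enumerate}
To our knowledge, no sharp a priori guarantee of this kind was available for constrained mean-variance investment.

The criterion is the competitive ratio of \citet{ST}. \citet{GLSW} and \citet{Shi} obtain such ratios for online optimization with strongly convex stage costs. \citet{SLH} find the optimal ratio for unconstrained LQ control with unknown disturbances. Here the constraint is the unknown, the control multiplies the noise, the coefficients are random and there is no running cost. Our auxiliary variable plays the role of an anti-windup compensator \citep{TK}. Its construction was suggested by the distance formula of \citet{Arv}, although the proofs do not use that formula.

Section~2 sets up the market and the limits, and Section~3 states the problem. Section~4 recalls the unconstrained solution. Section~5 proves the main result and Section~6 treats clipping. Section~7 constructs the exact optimum, and Section~8 evaluates the bounds for the parameters of Ye and Li.

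\section{The Model}

\subsection{Market and cash flow}

Fix a horizon $T$ and a filtered probability space satisfying the usual conditions, with $\F_0$ trivial. The interest rate is zero, and $\|\cdot\|$ is the norm of $L^2(P)$. There are $d$ stocks with vector of returns $\sigma_t\,dS_t$, where $\sigma$ is predictable and invertible and
\[
dS_t=\theta_t\,dt+dM_t,\qquad \langle M,M\rangle_t=tI,\qquad K_t=\int_0^t|\theta_s|^2ds<\infty .
\]
Here $M$ is a square-integrable martingale, possibly with jumps, and $\theta$ is predictable. The process $K$ is the mean-variance tradeoff. We assume that $S$ is a local martingale under some equivalent measure with square-integrable density.

An investor who holds the amounts $f$ has exposure $u=\sigma^\top f$, and we use $u$ as the strategy. The cash flow $Y$ is any adapted c\`adl\`ag process with $Y_T\in L^2$. Wealth is
\[
X^u_t=x+Y_t+G_t(u),\qquad G_t(u)=\int_0^tu_s\cdot dS_s .
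\]
Strategies are identified when they agree $dt\times dP$-almost everywhere.

We use the admissible class $\U$ of \citet[Section~2.1]{CK}. A predictable $S$-integrable $u$ belongs to $\U$ if $G_T(u)\in L^2$ and $\xi G(u)$ is a martingale for every square-integrable martingale $\xi$ such that $\xi S$ is a local martingale. The space $G_T(\U)$ is closed in $L^2$. The class $\U$ contains every predictable $u$ with $E[\int_0^T|u|^2dt+(\int_0^T|u\cdot\theta|dt)^2]<\infty$.

\subsection{Value-at-risk and other limits}

\begin{definition}[Limit process]
A limit process is a family of nonempty closed convex sets $C_t(\omega)\subset\mathbb R^d$ such that the distance from each fixed point to $C_t$ is predictable and
\[
\U(C)=\{u\in\U:\ u_t\in C_t\quad dt\times dP\text{-a.e.}\}\neq\emptyset .
\]
\end{definition}

We call the model of \citet{YL} the \emph{benchmark model}. In it, $d=1$, $M=W$ is a Brownian motion, $\theta=\mu/\sigma>0$ is constant, and
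\[
Y_t=\alpha t+\rho\beta W_t+\eta W'_t,\qquad \eta=\beta\sqrt{1-\rho^2}>0,
\]
where $W'$ is an independent Brownian motion. Let $z>0$ be the standard normal quantile at the chosen confidence level. The VaR of an exposure $u$ held for a period $h$ is the positive part of
\begin{equation}\label{eq:var}
V(u)=z\sqrt h\,\sqrt{(u+\rho\beta)^2+\eta^2}-h(\alpha+\theta u).
\end{equation}
This function is convex, so a predictable level $\overline V_t>0$ gives convex sets $C_t=\{u:V(u)\le\overline V_t\}$. They are bounded if $z>\theta\sqrt h$. The definition also covers many assets, a VaR computed from changing parameter estimates, and simultaneous position limits.

\section{Statement of the Problem}

For $\gamma>0$, the investor maximizes $E[X_T^u-\gamma(X_T^u)^2]=1/(4\gamma)-\gamma J(u)$, where
\[
J(u)=\|G_T(u)-H\|^2,\qquad H=\frac1{2\gamma}-x-Y_T .
\]
Since $Y_T$ is arbitrary, this includes mean-variance hedging of any square-integrable claim. Let $u^0$ minimize $J$ over $\U$. By orthogonality, the \emph{regret} of $u\in\U$ is
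\[
R(u)=J(u)-J(u^0)=\|G_T(u-u^0)\|^2 .
\]
The unavoidable cost of a limit process is $R^*(C)=\inf_{u\in\U(C)}R(u)$. An investor who attains it may use the whole map $(t,\omega)\mapsto C_t(\omega)$, and can therefore prepare for limits that are not yet in force.

\begin{definition}[Online rule and competitive ratio]
An online rule assigns to each limit process $C$ a strategy $u^C\in\U(C)$, in such a way that if $C=C'$ on $[0,\tau]$ for a stopping time $\tau$, then $u^C=u^{C'}$ on $[0,\tau]$. Its competitive ratio is the least $\Gamma\ge1$ such that
\[
R(u^C)\le\Gamma R^*(C)\quad\text{for all }C,
\]
and is $\infty$ if there is no such number.
\end{definition}

The rule may depend on the market, the cash flow and $\gamma$. The problem is to find the best competitive ratio and rules that achieve it. Since $J(u^0)\ge0$, a ratio $\Gamma$ also gives $J(u^C)\le\Gamma\inf_{\U(C)}J$.

\section{Mean-variance Strategy without Risk Limits}

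We write $\drift(U)=\phi$ if $U-\int\phi\,dt$ is a local martingale. Left limits are omitted in drifts. The following facts are from \citet[Sections~3.1, 3.5, 3.6 and 4.2]{CK}. For part (d), see also \citet{Sch} and \citet{MS}.

\begin{proposition}[The opportunity process]\label{prop:CK}
There is a semimartingale $L$, with $L$ and $L_-$ in $(0,1]$ and $L_T=1$, that has the following properties.
\begin{enumerate}
\item[(a)] For every stopping time $\tau$, $L_\tau$ is the minimum of $E[(1+G_T(y))^2\mid\F_\tau]$ over all $y\in\U$ that vanish on $[0,\tau]$. The minimum is attained.
\item[(b)] Put $b=\drift(\int L_-dS+[L,S])$, $c=\drift(\int L\,d[S,S])$ and $a=c^{-1}b$. Then $\drift(L)=a\cdot b$.
\item[(c)] The unconstrained optimum has the feedback form $u^0=\psi-aX^{u^0}_-$, where the predictable process $\psi$ does not depend on $x$.
\item[(d)] If $K_T$ is bounded, $\U$ consists of the predictable $u$ with $E\int_0^T|u|^2dt<\infty$. If $K_T$ is deterministic, then $L_t=e^{K_t-K_T}$, $c=LI$ and $a=\theta$.
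\end{enumerate}
\end{proposition}

The squared maximal conditional Sharpe ratio over $(t,T]$ is $1/L_t-1$ \citep[Section~3.1]{CK}. We put
\[
\ell_*=\inf_{t\le T}\essinf L_t,\qquad\text{so that}\qquad \frac1{\ell_*}=1+\SR^2 .
\]
From the definition of $c$ we have $\ell_*I\le c\le I$, and $c=L_-I$ if $L$ and $M$ have no common jumps. Write $|y|_c^2=y^\top cy$, and let $\Pi^c_C$ be the projection onto $C$ in this norm. It is the Euclidean projection $\Pi_C$ when $c$ is a multiple of $I$. By (c), \emph{clipping} is the rule
\begin{equation}\label{eq:clip}
u=\Pi^c_{C}(u^0-aD_-),\qquad D=X^u-X^{u^0}.
\end{equation}

Let $U=U_0+G(y)+\int\phi\,dt$ and $\bar U=\bar U_0+G(\bar y)+\int\bar\phi\,dt$, where $\int_0^T(|y|^2+|\bar y|^2)dt<\infty$. Integration by parts gives
\begin{align*}
d(LU\bar U)={}&U_-\bar U_-\,dL+(U_-\bar y+\bar U_-y)\cdot(L_-dS+d[L,S])\\
&+L\,y^\top d[S,S]\,\bar y+L(\phi\bar U+\bar\phi U)\,dt .
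\end{align*}
Hence, by (b),
\begin{equation}\label{eq:ito}
\drift(LU\bar U)=(y+aU)^\top c\,(\bar y+a\bar U)+L(\phi\bar U+\bar\phi U).
\end{equation}

\begin{lemma}[Estimates for admissible strategies]\label{lem:int}
Let $y\in\U$, $m\in\mathbb R$, and let $\tau$ be a stopping time. Then
\begin{equation}\label{eq:sub}
L_\tau(m+G_\tau(y))^2\le E[(m+G_T(y))^2\mid\F_\tau].
\end{equation}
If $\ell_*>0$ and $K_\tau\le k$, then $E\int_0^\tau|y|^2dt\le2e^{2k}\ell_*^{-1}\|G_T(y)\|^2$.
\end{lemma}

\begin{proof}
Write $G=G(y)$. For \eqref{eq:sub}, apply Proposition~\ref{prop:CK}(a) to the strategy $y1_{(\tau,T]}/(m+G_\tau)$ restricted to the event $\{1/j\le|m+G_\tau|\le j\}$, and let $j\to\infty$.

Now let $\ell_*>0$. By \eqref{eq:sub}, the second moment of $G$ at any stopping time is at most $\ell_*^{-1}\|G_T\|^2$. Let $\tau_j$ be the first time that $|G|$ or $[G,G]$ exceeds $j$, capped at $T$. The jump of $G$ at $\tau_j$ is square-integrable, so $E\int_0^{\tau_j}|y|^2dt=E[G,G]_{\tau_j}<\infty$. Moreover
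\[
\drift(e^{2K}G^2)=e^{2K}\big(2|\theta G+y/2|^2+|y|^2/2\big)\ge|y|^2/2 .
\]
Take expectations at $\tau\wedge\tau_j$ and let $j\to\infty$.
\end{proof}

In the benchmark model, put $A=\alpha-\rho\beta\theta$ and $\tilde X^u_t=X^u_t-1/(2\gamma)+A(T-t)$. Then $d\tilde X^u=(u+\rho\beta)\,dS+\eta\,dW'$. It\^o's formula for $L(\tilde X^u)^2$ gives
\begin{equation}\label{eq:bench}
u^0=-\rho\beta-\theta\tilde X^{u^0},\qquad
R(u)=E\int_0^TL_t\,(u_t+\rho\beta+\theta\tilde X_t^u)^2dt .
\end{equation}
The formula of \citet{YL} has $A(T-t)/(1+\theta^2(T-t))$ in place of $A(T-t)$, because their derivation treats two time-dependent coefficients as constants. We always use \eqref{eq:bench}. The two formulas agree when $A=0$, so the next result shows that their Theorem~2 does not hold as stated.

\begin{proposition}[Clipping is not optimal for a known limit]\label{prop:notopt}
In the benchmark model, let $C$ be a constant compact interval with nonempty interior. Then clipping has regret strictly larger than $R^*(C)$.
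\end{proposition}

\begin{proof}
Under clipping, $u+\rho\beta=F(\tilde X)$ with $F(x)=\Pi_{C+\rho\beta}(-\theta x)$. Thus $\tilde X$ is a nondegenerate diffusion with bounded Lipschitz coefficients. The function
\[
r(t,x)=E_{t,x}\int_t^TL_s(F(\tilde X_s)+\theta\tilde X_s)^2ds
\]
is positive for $t<T$, has quadratic growth, and is a classical solution of
\[
r_t+\theta Fr_x+\tfrac12(F^2+\eta^2)r_{xx}+L(F+\theta x)^2=0,\qquad r(T,\cdot)=0 .
\]
Choose an open interval $O\not\ni0$ on which $-\theta x$ is interior to $C+\rho\beta$. On $O$, the derivative of the left side with respect to the value of $F$ is $\theta(r_x-xr_{xx})$.

Suppose that this derivative vanishes on $(0,T)\times O$. Then $r=r_2(t)x^2+r_0(t)$ there, and the equation gives $r_2'=\theta^2r_2$ and $r_0'=-\eta^2r_2$. Both functions tend to zero at $T$. Hence $r=0$ on this set, which is a contradiction.

So the derivative is nonzero somewhere. Add to $F$ a small smooth function of $(t,x)$ of the opposite sign, supported near that point. The new feedback is feasible. It makes the left side nonpositive everywhere and negative on an open set, which the new diffusion visits with positive probability. By It\^o's formula its regret is less than $r(0,\tilde X_0)$.
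\end{proof}

\section{Optimal Online Strategy under Risk Limits}

Fix $0<\ell<\ell_*$ and a reference strategy $v\in\U$. For use in Section~7, fix also a square-integrable martingale $N$ and put $g=N_-\theta+d\langle N,M\rangle/dt$. The main case is $v=u^0$ and $N=0$. Our rule is
\begin{equation}\label{eq:rule}
\left\{
\begin{aligned}
u&=\Pi^c_{C}\big(v-a(D_--n)-\ell\,c^{-1}(n\theta+g)\big),\\
dD&=(u-v)\cdot dS, &D_0&=0,\\
dn&=\frac{b\cdot\big(u-v+a(D-n)\big)}{L-\ell}\,dt, &n_0&=0 .
\end{aligned}\right.
\end{equation}
Here $D=X^u-X^v$ is the deviation in wealth caused by the limits. Clipping applies the feedback $a$ to all of $D$, and so relies on future trading that the limits may forbid. The rule \eqref{eq:rule} sets aside a part $n$ of the deviation and applies only a damped myopic correction to that part.

\begin{lemma}[The basic inequality]\label{lem:key}
For every limit process $C$, the system \eqref{eq:rule} has a unique solution, and $u\in\U(C)$. For all $w\in\U(C)$ and $m\in\mathbb R$,
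\begin{equation}\label{eq:key}
\|G_T(u-v)\|^2+2E[N_TG_T(u-w)]\le\frac1\ell\,\|m+G_T(w-v)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta=u-v$, $\bar\delta=w-v$, $\bar D=m+G(\bar\delta)$ and $Z=D-n$. The letters $\kappa$ and $\varepsilon$ denote positive constants that depend only on $\ell$ and $\ell_*$.

\emph{Step 1: existence.} The process
\[
\int_0^t\big(|a|^2+|\theta|^2+|\bar\delta|^2+|g|^2\big)ds
\]
is finite on $[0,T]$, by $\ell_*|a|^2\le a\cdot b$ and Lemma~\ref{lem:int}. Let $\tau_k$ be the time at which it reaches $k$, capped at $T$. Almost surely $\tau_k=T$ for large $k$.

Projections are nonexpansive, $\ell_*I\le c\le I$, and $\bar\delta\in C-v$. Therefore $\delta$, as a function of $(D_-,n)$, has Lipschitz constant at most $\kappa(|a|+|\theta|)$, and its size at the origin is at most $\kappa(|\bar\delta|+|g|)$. Since $|b|\le|a|$, the $dt$ coefficients in \eqref{eq:rule} have Lipschitz constant at most $\kappa(|a|^2+|\theta|^2)$. The usual Picard argument gives a unique solution on each $[0,\tau_k]$, with
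\[
E\sup_{t\le\tau_k}(D_t^2+n_t^2)+E\int_0^{\tau_k}|\delta|^2dt<\infty .
\]
These solutions are consistent and define a solution on $[0,T]$.

\emph{Step 2: a submartingale.} Define
\[
\Lambda=LZ+\ell n,\qquad \Psi=LD^2-(L-\ell)n^2,\qquad q=c(\delta+aZ)+\ell n\theta .
\]
Let $U=U_0+G(y)$ with $\int_0^T|y|^2dt<\infty$. By \eqref{eq:ito},
\[
\drift(\Lambda U)=(\delta+aZ)^\top c\,(y+aU)-(L-\ell)\dot nU+\ell n\,\theta\cdot y=q\cdot y,
\]
because $(L-\ell)\dot n=a^\top c(\delta+aZ)$. In the same way,
\[
\drift(\Psi)=|\delta+aD|_c^2-|an|_c^2-2(an)^\top c(\delta+aZ)=|\delta+aZ|_c^2 .
\]
Also $\drift(NG(y))=g\cdot y$. The projection in \eqref{eq:rule} means that
\[
(q+\ell g)\cdot(u-w)\le0 .
\]
Consequently the process
\[
\Phi=(1-\ell)\Psi-2\Lambda(D-\bar D)-2\ell NG(u-w)
\]
starts at zero and satisfies
\[
\drift(\Phi)=(1-\ell)|\delta+aZ|_c^2-2(q+\ell g)\cdot(u-w)\ge0 .
\]
The supremum of $|\Phi|$ on $[0,\tau_k]$ is integrable, so $E\Phi_{\tau_k}\ge0$.

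\emph{Step 3: admissibility.} Substituting $\Lambda=LD-(L-\ell)n$ and completing the square gives
\begin{equation}\label{eq:Phi}
\begin{split}
\Phi={}&-\frac{L-\ell}{1-\ell}\big(D-(1-\ell)n\big)^2-\frac{\ell(1-\ell L)}{1-\ell}D^2\\
&+2\Lambda\bar D-2\ell NG(u-w).
\end{split}
\end{equation}
We have $\ell_*\le L\le1$ and $G(u-w)=D-\bar D+m$. Hence
\begin{equation}\label{eq:coer}
\Phi\le-\varepsilon(D^2+n^2)+\kappa(\bar D^2+N^2+m^2).
\end{equation}
By \eqref{eq:sub}, the variables $\bar D_{\tau_k}^2+N_{\tau_k}^2$ are uniformly integrable. Since $E\Phi_{\tau_k}\ge0$, we obtain $\sup_k\|D_{\tau_k}\|<\infty$. Fatou's lemma gives $D_T\in L^2$.

Let $\xi$ be as in the definition of $\U$. Since $\delta1_{[0,\tau_k]}\in\U$, we have $\xi_tD_{t\wedge\tau_k}=E[\xi_TD_{\tau_k}\mid\F_t]$. Moreover
\[
E|\xi_T(D_{\tau_k}-D_T)|\le\|\xi_T1_{\{\tau_k<T\}}\|\,\|D_{\tau_k}-D_T\|\to0 .
\]
Thus $\xi D$ is a martingale, and $u\in\U(C)$.

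\emph{Step 4: conclusion.} By \eqref{eq:coer}, the positive parts of $\Phi_{\tau_k}$ are uniformly integrable. Fatou's lemma therefore gives $E\Phi_T\ge0$. At time $T$ we have $L=1$ and $\Lambda=D-(1-\ell)n$, so \eqref{eq:Phi} becomes
\[
\Phi_T=\bar D_T^2-(\Lambda_T-\bar D_T)^2-\ell D_T^2-2\ell N_TG_T(u-w).
\]
This proves \eqref{eq:key}.
\end{proof}

\begin{theorem}[The guarantee]\label{thm:upper}
Let $0<\ell<\ell_*$, $v\in\U$ and $N=0$. Then \eqref{eq:rule} is an online rule, and for every limit process $C$,
\begin{equation}\label{eq:track}
E(X_T^u-X_T^v)^2\le\frac1\ell\inf_{w\in\U(C)}\Var(X_T^w-X_T^v).
\end{equation}
In particular, for $v=u^0$ its competitive ratio is at most $1/\ell$.
\end{theorem}

\begin{proof}
If two limit processes agree on $[0,\tau]$, then so do the solutions of \eqref{eq:rule}, by uniqueness. For \eqref{eq:track}, take $m=-EG_T(w-v)$ in \eqref{eq:key}. For $v=u^0$, the left side is $R(u)$ and the variance is at most $R(w)$.
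\end{proof}

The same guarantee holds for the criterion $EX_T-\gamma\Var X_T$. If $v$ is its unconstrained maximizer, the loss of a strategy $u$ equals $\gamma\Var(X_T^u-X_T^v)$. By \eqref{eq:track}, the loss of the rule is at most $1/\ell$ times the least possible loss.

\begin{theorem}[The optimal competitive ratio]\label{thm:lower}
Suppose that $L$ and $M$ have no common jumps, as is the case when prices are continuous. Then the infimum of the competitive ratios of all online rules is
\[
\frac1{\ell_*}=1+\SR^2\in[1,\infty].
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, only the lower bound remains, and we may assume $\ell_*<1$.

First we build a gain concentrated on states where $L$ is close to $\ell_*$. For small $\varepsilon>0$, choose $s<T$ with $P(L_s<\ell_*+\varepsilon)>0$. Put
\[
\tau=\inf\Big\{t\ge s:\ L_t\ge\ell_*+\varepsilon\ \text{ or }\int_s^t(|a|^2+|\theta|^2)dr\ge\varepsilon^2\Big\}\wedge T .
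\]
The integral is finite, because $a\cdot b=L_-|a|^2$ and each path of $L$ is bounded away from zero. By right continuity, $\nu^2:=E(\tau-s)>0$.

Let $e$ equal a fixed unit vector on $(s,\tau]$ and zero elsewhere, and put $\chi=G_\tau(e)$. The Cauchy--Schwarz and Doob inequalities give $\|\chi\|\ge(1-\varepsilon)\nu$ and $\|\sup_t|G_t(e)|\|\le(2+\varepsilon)\nu$. By \eqref{eq:ito} with $c=L_-I$,
\[
E[L_\tau\chi^2]=E\int_s^\tau L\,|e+aG(e)|^2dt\le(\ell_*+\varepsilon)\big(1+\varepsilon(2+\varepsilon)\big)^2\nu^2 .
\]
Hence, for small $\varepsilon$,
\[
\lambda:=\frac{E[L_\tau\chi^2]}{E\chi^2}\le(\ell_*+\varepsilon)\frac{(1+\varepsilon)^4}{(1-\varepsilon)^2}<1 .
\]

Let $y$ be $\chi$ times the minimizer in Proposition~\ref{prop:CK}(a), and put $F=G_T(y)$. Then $y\in\U$, $y$ vanishes on $[0,\tau]$, and $\|\chi+F\|^2=\lambda\|\chi\|^2$. Thus $F\ne0$, and the squared sine of the angle between $\chi$ and $F$ in $L^2$ is at most $\lambda$. So there is a real number $\zeta$ with
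\[
\|\zeta\chi+F\|^2\le\lambda\|F\|^2 .
\]

Define $C^\pm=\mathbb R^d$ on $[0,\tau]$ and $C^\pm=\{u^0\pm y\}$ on $(\tau,T]$. The strategies $u^0\pm(\zeta e+y)$ are feasible, so $R^*(C^\pm)\le\lambda\|F\|^2$. An online rule uses the same strategy on $[0,\tau]$ in both cases. If $U$ is its gain relative to $u^0$ at time $\tau$, its two regrets are $\|U\pm F\|^2$, and their average is at least $\|F\|^2$. Its ratio is therefore at least $1/\lambda$. Let $\varepsilon\to0$.
\end{proof}

For continuous prices, $1/\ell_*$ is the best constant in the reverse H\"older inequality of order two for the variance-optimal martingale measure. \citet{DMSSS} relate that inequality to the closedness of spaces of gains. Theorem~\ref{thm:lower} identifies its constant as the exact price of not knowing future limits.

\section{The Clipped Strategy as an Online Rule}

\begin{theorem}[Clipping under a deterministic tradeoff]\label{thm:clip}
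If $K_T$ is deterministic, the competitive ratio of clipping is exactly $e^{K_T}$, and no online rule has a smaller one.
\end{theorem}

\begin{proof}
Here $L$ is continuous and $\ell_*=L_0=e^{-K_T}$, so Theorem~\ref{thm:lower} gives the lower bound.

Equation \eqref{eq:clip} reads $u=\Pi_C(u^0-\theta D_-)$. It has Lipschitz constant $|\theta|$, and $K_T$ is bounded, so it has a unique solution in $\U(C)$ and defines an online rule. If $K_T=0$, then $R(u)=E\int_0^T|u-u^0|^2dt$, which clipping minimizes. Assume therefore that $\Gamma:=e^{K_T}>1$.

For $w\in\U(C)$, put $\bar D=G(w-u^0)$, $y=u-w$ and $q=u-u^0+\theta D_-$. The projection gives $q\cdot y\le0$. Consider
\[
\Phi=\Gamma(D-\bar D)^2-L(D-\Gamma\bar D)^2 .
\]
By \eqref{eq:ito},
\[
\drift(\Phi)=\Gamma\big(|y|^2+2(D-\bar D)\theta\cdot y\big)-L|\Upsilon|^2,
\]
where $\Upsilon=\Gamma\big(y+\theta(D-\bar D)\big)-(\Gamma-1)q$. Since $L\ge1/\Gamma$, we have $L|\Upsilon|^2\ge2\Upsilon\cdot y-\Gamma|y|^2$. Hence
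\[
\drift(\Phi)\le2(\Gamma-1)\,q\cdot y\le0 .
\]
The supremum of $|\Phi|$ is integrable and $\Phi_0=0$. Thus
\[
0\ge E\Phi_T=(\Gamma-1)\big(R(u)-\Gamma R(w)\big).\qedhere
\]
\end{proof}

The limits in the proof of Theorem~\ref{thm:lower} prescribe the position completely. In the benchmark model, ordinary VaR limits already force the same ratio.

\begin{theorem}[Revisions of the VaR level alone]\label{thm:var}
In the benchmark model with $z>\theta\sqrt h$, allow only the limit processes $C_t=\{V\le\overline V_t\}$, where $V$ is given by \eqref{eq:var} and $\overline V>0$ is predictable. The best competitive ratio on this class is still $e^{\theta^2T}$, and clipping attains it.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:clip}. Consider an online rule on this class with finite ratio $\Gamma$. Fix $0<s<t<T$, put $\lambda=e^{-\theta^2(T-t)}$, and write
\[
\Ex_{s,r}=\exp\big(-\theta(W_r-W_s)-\tfrac32\theta^2(r-s)\big).
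\]
Note that $E\Ex_{t,T}=E\Ex_{t,T}^2=\lambda$.

Let $\tilde X=\tilde X^{u^0}$. For $r\ge s$ we have $\tilde X_r=\tilde X_s\Ex_{s,r}+I_r$, where $I$ depends only on Brownian increments after $s$ and $\sup_rEI_r^2<\infty$. Given $W$, the variable $\tilde X_s$ is Gaussian with positive variance. So $\Omega_k=\{\tilde X_s\le-k\}$ has positive probability for every $k$.

\emph{A strategy with small regret.} Let $B=\{W_t-W_s>j\}$ and $\pi=P(B)$. Replicating this digital claim gives $e\in\U$, supported on $(s,t]$, with $G_t(e)=1_B-\pi'$. Here $\pi'=P(W_t-W_s>j+\theta(t-s))\le\pi$. Put $y_r=-\theta1_B\Ex_{t,r}$ for $r>t$ and $y_r=0$ otherwise, so that $G_T(y)=1_B(\Ex_{t,T}-1)$. Define
\[
w=u^0+1_{\Omega_k}\big((1-\lambda)e+y\big).
\]
On $\Omega_k$ its gain relative to $u^0$ is $1_B(\Ex_{t,T}-\lambda)-(1-\lambda)\pi'$. Hence
\begin{equation}\label{eq:Rw}
R(w)\le P(\Omega_k)\,\pi(1-\lambda)(\lambda+\pi).
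\end{equation}

\emph{The limits.} Set $\overline V_r=\max\{1,V(u^0_r),V(w_r)\}$ for $r\le t$, and $\overline V_r=\max\{1,V(w_r)\}$ for $r>t$. Then $w$ is feasible. If the level after $t$ were $\max\{1,V(u^0_r)\}$ instead, $u^0$ would be feasible and $R^*$ would be zero. The rule would then have to use $u^0$, by Lemma~\ref{lem:int}. Since the rule is online, its strategy $u$ for our limits equals $u^0$ on $[0,t]$.

The function $V$ grows linearly at both ends. It is strictly increasing and at least $1$ on some half-line $[u_*,\infty)$. So for $r>t$ we have
\[
(u_r-w_r)^+\le\kappa(1+|w_r|)1_{\{w_r<u_*\}},
\]
where $\kappa$ depends only on $V$. On $\Omega_k$ we have $w_r\ge\theta k\Ex_{s,r}-\Xi_r$, with $\Xi_r=|\rho\beta|+\theta|I_r|+|y_r|$. Therefore, on $\Omega_k$,
\[
(u_r-w_r)^+\le\kappa(1+|u_*|+\Xi_r)1_{\{\theta k\Ex_{s,r}<u_*+\Xi_r\}} .
\]
The right side and $B$ are jointly independent of $\F_s$. Let $E_k$ denote expectation given $\Omega_k\cap B$. Dominated convergence gives
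\begin{equation}\label{eq:small}
E_k\int_t^T(u_r-w_r)^+dr\to0\qquad(k\to\infty).
\end{equation}

\emph{The regret of the rule.} Put $F=\Ex_{t,T}-1$. The variable $\Ex_{t,T}/\lambda$ is a martingale density for $S$ over $(t,T]$. Hence $E_k[FG_T(\delta)]=-\theta E_k\int_t^T\delta\,dr$ for every $\delta\in\U$ that vanishes on $[0,t]$. We apply this to $\delta=u-u^0$ and to $\delta=y$, and obtain
\begin{align*}
E_kG_T(u-u^0)^2&\ge2E_k[FG_T(u-u^0)]-E_kF^2\\
&=1-\lambda-2\theta E_k\int_t^T(u-w)\,dr .
\end{align*}
By \eqref{eq:small}, $R(u)\ge P(\Omega_k)\pi(1-\lambda-o(1))$. Comparison with \eqref{eq:Rw} gives $\Gamma\ge1/(\lambda+\pi)$. Let $j\to\infty$ and then $t\to0$.
\end{proof}

\begin{proposition}[Failure of clipping under a random tradeoff]\label{prop:fail}
For every integer $m\ge1$ there is a complete Brownian market, with one stock, $|\theta|\le1$, $T=2m$ and $1+\SR^2\le3$, in which clipping for the claim $H=-1$ has competitive ratio at least $\frac14(9/8)^m-1$.
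\end{proposition}

\begin{proof}
Take the filtration of $W$, and let $B_i=\{W_{2i-1}>W_{2i-2}\}$. On $(2i-1,2i]$ put $\theta=\sqrt{\log(3/2)}$ if $B_1,\dots,B_i$ all occur. Put $\theta=0$ in all other cases and at all other times.

Let $\xi$ be the density process of the martingale measure. Completeness and the Cauchy--Schwarz inequality give
\[
1/L_t=E[(\xi_T/\xi_t)^2\mid\F_t]=E[e^{K_T-K_t}\mid\F_t].
\]
The second equality follows by conditioning on the increments of $W$ in the intervals $(2i-2,2i-1]$, which determine $\theta$. Define $\nu_0=1$ and $\nu_j=\frac12+\frac34\nu_{j-1}$, so that $\nu_j\le2$. On $B_1\cap\dots\cap B_i$,
\[
1/L_{2i-2}=\nu_{m-i+1},\qquad 1/L_{2i-1}=\tfrac32\nu_{m-i}.
\]
Once some $B_i$ fails, $L=1$. The process $1/L$ is a martingale on each $[2i-2,2i-1]$ and is nonincreasing on each $[2i-1,2i]$. Hence $1/L\le3$.

Let $C=\mathbb R$ on the intervals $(2i-2,2i-1]$ and $C=\{0\}$ on the others. On the former we have $d(1/L)=-(1/L)\,a\,dW$, and clipping uses $u=-a(1+G(u))$. Thus $L(1+G(u))$ is constant on each of them. On $B_1\cap\dots\cap B_m$ it follows that
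\[
1+G_T(u)=\prod_{i=1}^m\frac{L_{2i-2}}{L_{2i-1}}=\frac{(3/2)^m}{\nu_m}.
\]
So $J(u)\ge2^{-m}(9/4)^m/4$. The zero strategy is feasible and $J(0)=1$. Therefore $R^*(C)\le1$ and $R(u)\ge\frac14(9/8)^m-1$.
\end{proof}

In these same markets, the rule \eqref{eq:rule} achieves any prescribed ratio above $3$.

\section{Optimal Mean-variance Strategy under a Known Limit Process}

When $C$ is known, the rule can be corrected repeatedly. Start from $u^0$. Given $u^k$, let $u^{k+1}$ solve \eqref{eq:rule} with
\[
v=u^k,\qquad N_t=E[G_T(u^k)-H\mid\F_t].
\]
Each step needs one conditional expectation, its covariation with $M$, and one forward equation. For $k=0$, $N_T$ is orthogonal to all gains. Hence $g=0$, and $u^1$ is the online strategy of Theorem~\ref{thm:upper}. Knowledge of future limits enters through $N$ in the later steps.

Existence of a constrained optimum is known \citep{CS12}. The next theorem constructs it, at a rate that does not depend on the constraint or the cash flow.

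\begin{theorem}[Geometric convergence to the exact optimum]\label{thm:iter}
Let $0<\ell<\ell_*$ and let $C$ be a limit process. Then $J$ has a unique minimizer $u^*$ in $\U(C)$. For every $k\ge1$, $u^k\in\U(C)$ and
\[
E\big(X_T^{u^k}-X_T^{u^*}\big)^2\le R(u^k)-R^*(C)\le\frac{(1-\ell)^k}{\ell}\,R^*(C).
\]
\end{theorem}

\begin{proof}
Expand $J$ around $u^k$ and use \eqref{eq:key} with $m=0$. For every $w\in\U(C)$ this gives
\begin{equation}\label{eq:descent}
J(u^{k+1})\le J(w)+(\ell^{-1}-1)\|G_T(w-u^k)\|^2 .
\end{equation}
For $k=0$ we get $R(u^1)-R^*\le(\ell^{-1}-1)R^*$.

For $k\ge1$ we use the standard convexity step of proximal gradient methods \citep[see][]{Nes}. Replace $w$ in \eqref{eq:descent} by the feasible strategy $(1-\ell)u^k+\ell w$. Since $J$ is quadratic, its value there is
\[
(1-\ell)J(u^k)+\ell J(w)-\ell(1-\ell)\|G_T(w-u^k)\|^2 .
\]
The last term cancels the last term of \eqref{eq:descent}. Hence
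\[
R(u^{k+1})-R^*\le(1-\ell)(R(u^k)-R^*),
\]
which proves the second inequality of the theorem.

By convexity and the parallelogram law, $G_T(u^k)$ is a Cauchy sequence. Its limit is $G_T(u^*)$ for some $u^*\in\U$. Lemma~\ref{lem:int} gives $u^k\to u^*$ in $dt\times dP$-measure, so $u^*$ is feasible and optimal. The first-order condition at $u^*$ yields $\|G_T(u-u^*)\|^2\le R(u)-R^*$ for all $u\in\U(C)$. This gives the first inequality and, with Lemma~\ref{lem:int}, uniqueness.
\end{proof}

\section{Illustration of the Bounds}

The first example of \citet{YL} has $\mu=0.05$, $\sigma=0.3$ and $T=10$. Thus $K_T=5/18$ and $e^{K_T}\approx1.32$. By Theorem~\ref{thm:clip}, the clipped strategy $u$ satisfies
\[
0.757\,R(u)\le R^*(C)\le R(u)
\]
for every cash flow and every limit process. The regret of this one explicit strategy therefore locates the true cost of the VaR limit to within a quarter. For a horizon of one year, the factor $1.32$ falls below $1.03$.

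Table~\ref{tab} lists the bound of Theorem~\ref{thm:iter} for the ten-year horizon, with $\ell=0.757$. The entries are rounded up.

\begin{table}[htb]
\centering
\caption{Guaranteed accuracy of the iteration}\label{tab}
\begin{tabular}{lllll}
\hline
$k$ & 1 & 2 & 3 & 4\\
\hline
Bound on $R(u^k)/R^*(C)-1$ & 0.322 & 0.079 & 0.019 & 0.005\\
\hline
\end{tabular}
\end{table}

Their second example has $\theta=40$, and there the bounds are too large to be informative. By Theorem~\ref{thm:lower}, no online rule has a better guarantee over all limit processes in that market.

\end{document}
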